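# The quantum and randomized query complexity of solving multilinear systems with $\mathcal M$-tensors entrywise

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cost of computing one entry of the positive solution of a multilinear system with a nonsingular $\mathcal M$-tensor of fixed order $m$ and a positive right side. The system is read one equation at a time, and it is scaled using known bounds that limit an $\infty$-norm condition number to $K$. Neither symmetry, sparsity nor weak nonlinearity is assumed. We approximate the problem by a symmetric linear system on a tree and obtain a quantum algorithm that reaches relative error $\epsilon$ with $O(K/\epsilon+K\log^2K)$ queries in every dimension. This is optimal for $\epsilon\le1/\log^2K$, already for M-matrices. For randomized algorithms and $m\ge3$, we prove that the query complexity is $K^{\Theta(\log K)}\epsilon^{-\Theta(1)}$, and that it drops to $K^{\Theta(\log K/\log\log K)}\epsilon^{-\Theta(1)}$ for diagonally dominant systems. Both bounds are attained by randomized Newton methods. The nonlinearity therefore costs classical algorithms a superpolynomial factor in queries, while at high accuracy it costs quantum algorithms only a constant factor.

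**Keywords** Multilinear systems · $\mathcal M$-tensor · Newton's method · quantum algorithm · query complexity

**Mathematics Subject Classification (2020)** 15A69 · 65H10 · 65C05 · 68Q12

## 1 Introduction

Let $m\ge2$, $d:=m-1$ and $[n]:=\{1,\ldots,n\}$. We write a real tensor of order $m$ and dimension $n$ as $\mathcal A=(a_{iJ})$, where $i\in[n]$ and $J=(j_1,\ldots,j_d)\in[n]^d$. It acts on $x\in\Re^n$ by
$$(\mathcal Ax^{m-1})_i:=\sum_Ja_{iJ}\,x_{j_1}\cdots x_{j_d}.$$
Let $\mathcal I$ be the unit tensor. A tensor $\mathcal A=s\mathcal I-\mathcal B$ with $\mathcal B\ge0$ is a *nonsingular $\mathcal M$-tensor* if $s$ exceeds the spectral radius of $\mathcal B$. This holds exactly when $\mathcal Ax^{m-1}>0$ for some $x>0$ [7]. For such a tensor and $b>0$, the multilinear system
$$\mathcal Ax^{m-1}=b\tag{1.1}$$
has a unique positive solution $x^*$ [8].

A motivating example in [8] and in the paper of He, Ling, Qi and Zhou [17] is the Dirichlet problem
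$$u^{m-2}\Delta u=-f\ \text{ in }(0,1)^p,\qquad u=g\ \text{ on the boundary}.\tag{1.2}$$
With mesh size $h$ it has about $h^{-p}$ unknowns, although its condition number is only $O(p/h^2)$ when $f$ and $g$ lie between positive constants. For large $p$ the solution cannot be stored, and one asks for individual entries at a cost governed by the conditioning rather than by $n$.

To state this problem, put $\|\mathcal A\|_\infty:=\max_i\sum_J|a_{iJ}|$ and consider the condition number
$$\|\mathcal A\|_\infty\,\|x^*\|_\infty^{m-1}\big/\min_ib_i.\tag{1.3}$$
For an M-matrix $A$ and constant $b$, it equals $\|A\|_\infty\|A^{-1}\|_\infty$. Suppose that upper bounds for $\|\mathcal A\|_\infty$, $\|x^*\|_\infty^{m-1}$ and $1/\min_ib_i$ are known, with product at most an integer $K\ge16$. Multiplying $\mathcal A$ and $b$ by two scalars, we obtain
$$\mathcal A=\mathcal I-\mathcal B,\quad\mathcal B=(\beta_{iJ})\ge0,\quad\beta_i:=\sum_J\beta_{iJ}\le2,\quad b_i\ge\frac1K,\quad x_i^*\le1\qquad(i\in[n]).\tag{1.4}$$
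Let $\mathfrak M_m(K)$ be the class of all such systems, in all dimensions. Let $\mathfrak D_m(K)$ be the *diagonally dominant* subclass, defined by $\beta_i+b_i\le1$ for all $i$. In this subclass the condition $x^*\le\mathbf 1$ is automatic, by Lemma 2.1.

A *query* at $i$ returns the $i$-th equation, that is, $b_i$ and the list of nonzero $\beta_{iJ}$, which we take to be rational. A quantum query does this in superposition. Given $i$, an algorithm must output $\hat x$ with $|\hat x-x_i^*|\le\epsilon x_i^*$ with probability at least $2/3$. We write $\mathsf R(\mathfrak C,\epsilon)$ and $\mathsf Q(\mathfrak C,\epsilon)$ for the least worst-case numbers of randomized and quantum queries on a class $\mathfrak C$. For fixed $m$, sufficiently large $K$ and $0<\epsilon\le1/(20m)$, we prove the following.

| | $m=2$ | $m\ge3$ |
|---|---|---|
| $\mathsf Q$ on either class, for $\epsilon\le1/\log^2K$ | $\Theta(K/\epsilon)$ | $\Theta(K/\epsilon)$ |
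| $\mathsf R$ on $\mathfrak M_m(K)$ | $(K/\epsilon)^{\Theta(1)}$ | $K^{\Theta(\log K)}\epsilon^{-\Theta(1)}$ |
| $\mathsf R$ on $\mathfrak D_m(K)$ | $(K/\epsilon)^{\Theta(1)}$ | $K^{\Theta(\log K/\log\log K)}\epsilon^{-\Theta(1)}$ |

The column $m=2$ is included for comparison. The gate count of the quantum algorithm is polynomial in $K$, $1/\epsilon$, $m$, $\log n$ and the length of one equation.

The standard methods for (1.1) compute the whole solution. They include the iterations of Ding and Wei [8], Han's homotopy method [15] and the Newton method of Li, Xu and Guan [21]. He et al. [17] proved global and quadratic convergence without symmetry, using a reformulation whose Jacobian is an M-matrix. For *linear* diagonally dominant systems, single entries can be estimated by the random walks of von Neumann and Ulam [11]; see [2,10] for modern bounds. Multilevel Picard methods do the same for certain Lipschitz semilinear equations [4]. For (1.1), however, sampling an unrolled fixed-point iteration gives a recursion of depth about $K$, whose cost is exponential in $K$.

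Quantum algorithms with logarithmic dependence on $n$ are known for linear systems [16], for weakly nonlinear quadratic problems [22,27], and for special families such as Riccati equations [24] and certain noisy dynamics [6]. Nested expectations of constant depth are treated in [26]. Closest to our technique are quantum walks on formula trees and electrical networks [1,5,9,18,19], and the superpolynomial separation of Zhan, Kimmel and Hassidim [28] for Boolean trees with few faults. To our knowledge, none of the bounds in the column $m\ge3$ was known.

Section 2 reduces (1.1) to a symmetric linear system. Section 3 gives the quantum algorithm and proves its optimality. Sections 4 and 5 prove the randomized upper and lower bounds, and Section 6 contains final remarks.

**Notation.** Inequalities, powers and logarithms of vectors are entrywise. We write $\mathbf 1$ for the all-ones vector, $e_v$ for a coordinate vector and $\|\cdot\|$ for the 2-norm. For $y\in\Re^n$, let $y_J:=(y_{j_1},\ldots,y_{j_d})$. The arithmetic and geometric means of $z\in\Re^d$ are $\bar z$ and, when $z\ge0$, $G(z)$. Throughout, $0<\epsilon\le1/(20m)$. Implied constants may depend on $m$ unless stated otherwise.

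## 2 A symmetric linear formulation of (1.1)

In this section we express one entry of the solution, up to a controlled error, through a symmetric matrix. With $y=x^{[d]}$, a system in $\mathfrak M_m(K)$ becomes
$$y=F(y)+b,\qquad F_i(y):=\sum_J\beta_{iJ}\,G(y_J).\tag{2.1}$$
The map $F$ is monotone and homogeneous of degree one. The solution $y^*$ satisfies $\mathbf 1/K\le b\le y^*\le\mathbf 1$. A vector $z>0$ is a *subsolution* if $z\le F(z)+b$, and a *supersolution* if $z\ge F(z)+b$.

**Lemma 2.1** *If $w$ is a subsolution and $z$ is a supersolution, then $w\le z$.*

*Proof* Suppose that $t:=\max_jw_j/z_j>1$, with the maximum attained at $i$. Then $w_i\le tF_i(z)+b_i<tz_i$, a contradiction. □

For a probability vector $t\in\Re^d$, let $H_t(z):=(\sum_lt_l/z_l)^{-1}$. The next lemma discretizes the classical Dirichlet integral that writes a geometric mean as an average of these harmonic means. For two variables, this representation is familiar from [20].

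**Lemma 2.2** *For $0<\delta<1/2$ there are a set $\Omega=\{0,1\}^s$ and probability vectors $t(\omega)$, $\omega\in\Omega$, such that*
$$\Big|\frac1{|\Omega|}\sum_{\omega}H_{t(\omega)}(z)-G(z)\Big|\le\delta\,G(z)\qquad\text{for all }z\in[1/K,1]^d.$$
*Both $s$ and the time needed to compute $t(\omega)$ are polynomial in $d$ and $\log(K/\delta)$.*

*Proof* Let $\xi_1,\ldots,\xi_d$ be independent Gamma variables of shape $1/d$. Their sum $\xi$ is a standard exponential variable, independent of the Dirichlet vector $t=(\xi_l/\xi)_l$. Computing the following expectation directly, and then by conditioning on $t$, gives
$$G(z)=\mathbb E\exp\Big(-\sum_l(z_l^{-1}-1)\xi_l\Big)=\mathbb E\,H_t(z).$$
On $[1/K,1]^d$ we have $|H_t-H_{t'}|\le K\|t-t'\|_1$ and $G\ge1/K$. It therefore suffices to generate $t$ with expected $\ell_1$ error at most $\delta/K^2$.

By [25], $t$ has the law of $\sum_{k\ge1}V_k\prod_{j<k}(1-V_j)\,e_{l_k}$, where the $V_k$ are uniform on $[0,1]$, the $l_k$ are uniform on $[d]$, and all are independent. The mass left after $k$ terms has expectation $2^{-k}$. Keep $O(\log(K/\delta))$ terms, put the remaining mass on $e_1$, and generate each $V_k$ and $l_k$ from $O(\log(dK/\delta))$ bits. □

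Fix $\delta:=\epsilon/(8K)$ and $L:=\lceil K\log(4/\epsilon)\rceil$. Define
$$\tilde F_i(y):=\sum_{J,\omega}\frac{\beta_{iJ}}{(1+\delta)|\Omega|}H_{t(\omega)}(y_J),\qquad\tilde y^0:=b,\qquad\tilde y^{k+1}:=\tilde F(\tilde y^k)+b.$$

**Lemma 2.3** *We have $b\le\tilde y^k\le y^*$ for all $k$, and $\tilde y^L\ge(1-\epsilon/2)y^*$.*

*Proof* Lemma 2.2 gives $(1-2\delta)F\le\tilde F\le F$ on $[1/K,1]^n$, so the first claim follows by induction. Moreover, $F(y^*)=y^*-b\le(1-1/K)y^*$. If $\tilde y^k\ge(1-c)y^*$ with $c\ge0$, then
$$\tilde y^{k+1}\ge y^*-(c+2\delta)F(y^*)\ge\big[1-(1-1/K)(c+2\delta)\big]y^*.$$
Starting from $c=1$, after $L$ steps we have $c\le e^{-L/K}+2\delta K\le\epsilon/2$. □

We now unfold this recursion into a weighted tree. Its root $o$ is an *index vertex* of generation $0$, labelled by the requested index $i$. The other vertices are generated by two rules.

- An index vertex with label $j$ and generation $k<L$ has one child for each $(J,\omega)\in[n]^d\times\Omega$. This child is a *mean vertex*, and the edge has weight $\big(\beta_{jJ}/((1+\delta)|\Omega|)\big)^{1/2}$.
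- That mean vertex has $d$ children. The $l$-th is an index vertex with label $j_l$ and generation $k+1$, and the edge has weight $t_l(\omega)^{1/2}$.

Edges of weight zero are kept, so the vertex set does not depend on the entries of $\mathcal A$ and $b$. Let $S$ be the symmetric matrix whose off-diagonal entries are the edge weights. Its diagonal entry is $b_j$ at an index vertex with label $j$, and $0$ at a mean vertex.

**Theorem 2.1** *For a system in $\mathfrak M_m(K)$, let $Y:=\tilde y^L_i$. There is a real vector $\psi$ such that*
$$\psi_o=1,\qquad S\psi=Ye_o,\qquad\|\psi\|^2\le2KY.$$

*Proof* At an index vertex $v$ with label $j$ and generation $k$, put $Y_v:=\tilde y_j^{L-k}$. At a mean vertex $w$, let $Y_w$ be the harmonic mean $H_{t(\omega)}$ of the values of its children. All these values lie in $[1/K,1]$. With sums taken over children,
$$Y_v=S_{vv}+\sum_wS_{vw}^2Y_w,\qquad\frac1{Y_w}=\sum_c\frac{S_{wc}^2}{Y_c}.\tag{2.2}$$
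Starting from $\psi_o=1$, define
$$\psi_w:=S_{vw}Y_w\psi_v,\qquad\psi_c:=-S_{wc}\psi_w/Y_c$$
for each mean child $w$ of $v$ and each child $c$ of $w$. By (2.2),
$$(S\psi)_w=S_{vw}\psi_v-\psi_w/Y_w=0,\qquad(S\psi)_c=S_{wc}\psi_w+Y_c\psi_c=0,\qquad(S\psi)_o=Y.$$

Write $\psi=\psi'+\psi''$, with $\psi'$ supported on index vertices and $\psi''$ on mean vertices. Since $\psi''^\top S\psi=0$ and $\psi''^\top S\psi''=0$, we have $\psi''^\top S\psi'=0$. Hence
$$Y=\psi'^\top S\psi=\psi'^\top S\psi'=\sum_vS_{vv}\psi_v^2\ge\|\psi'\|^2/K.$$
Finally, $\|\psi''\|^2=\sum_v\psi_v^2\sum_wS_{vw}^2Y_w^2\le\sum_v\psi_v^2Y_v\le\|\psi'\|^2$, where $v$ runs over index vertices. □

The tree is exponentially large, but the bound on $\|\psi\|$ does not depend on its size.

## 3 A quantum algorithm

We locate $Y$ by repeatedly halving an interval $[\ell,\ell+\Delta]$, where $\ell\ge1/K$. For such an interval, put
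$$\alpha:=\frac1{3000K(\ell+\Delta)}.$$
Following an idea used in [1,5], we attach a weakly coupled tail to the root. Let $\hat S$ be the symmetric extension of $S$ by two vertices $o_1,o_2$, whose new nonzero entries are given by
$$\hat S_{o_2o_2}=-\alpha\ell,\qquad\hat S_{o_2o_1}=\sqrt\alpha,\qquad\hat S_{o_1o}=1.$$
The only quantum subroutine we need is phase estimation combined with Hamiltonian simulation, in the following standard form.

**Theorem 3.1** ([13,23]) *Let $M$ be a Hermitian matrix on the range of an orthogonal projector $\Pi$, and let $U$ be unitary with $\Pi U\Pi=M/6$. For $0<\gamma<1/2$ there is a procedure that uses $O(1/\gamma)$ controlled applications of $U$, $U^{-1}$ and $2\Pi-I$, and $\gamma^{-1}\operatorname{polylog}(1/\gamma)$ further gates, with the following property. On a unit vector $e$ in the range of $\Pi$, it outputs a real number. For every interval with spectral projector $P$, this number is within $\gamma$ of the interval with probability at least $\|Pe\|^2-0.01$.*

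**Lemma 3.1** *For $M=\hat S$, such a unitary $U$ can be implemented with $O(1)$ queries, and $2\Pi-I$ with none. If each equation is encoded by at most $E$ bits, both can be implemented to accuracy $(\epsilon/K)^{O(1)}$ with $K\operatorname{poly}(m,E,\log(nK/\epsilon))$ gates.*

*Proof* Root the extended tree at $o_2$. Write $\hat S=D+C+C^\top$, where $D$ is diagonal and column $v$ of $C$ contains the weights of the edges from $v$ to its children. By (1.4), these columns have norm at most $\sqrt2$, and $|D_{vv}|\le1$.

Store a vertex as its depth and the word of choices leading to it, padded with zeros. Let $\Pi$ project onto the valid words with all auxiliary qubits zero. This condition is tested without queries.

Given $v$, query the equation of its label, if it has one. In the first unused position of the word and a flag qubit, prepare a unit vector whose part with flag $0$ has the amplitudes $C_{cv}/2$. Then undo the query and increase the depth by one. The resulting unitary $U_C$ satisfies $\Pi U_C\Pi=C/2$, and hence $\Pi U_C^{-1}\Pi=C^\top/2$. A controlled rotation of the flag gives $D/2$ in the same way. Controlling these three unitaries by a uniform superposition of three states, which is then uncomputed, gives their average $\hat S/6$.

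A word has $O(L)$ positions. By Lemma 2.2, the arithmetic and state preparation for one position take $\operatorname{poly}(m,E,\log(nK/\epsilon))$ gates. □

A *trial* applies Theorem 3.1 to $\hat S$ and $e_{o_2}$ with $\gamma=\alpha\Delta/8$. If the output is $\mu$, the trial returns $\ell+\mu/\alpha$. It uses $O(K(\ell+\Delta)/\Delta)$ queries.

**Lemma 3.2** *If $Y\in[\ell,\ell+\Delta]$, then a trial returns a number within $\Delta/4$ of $Y$ with probability at least $0.9$.*

*Proof* With $\psi$ from Theorem 2.1, put
$$\phi:=e_{o_2}+\sqrt\alpha\,(Ye_{o_1}-\psi),\qquad\lambda:=\alpha(Y-\ell)\in[0,8\gamma].$$
Direct multiplication gives $\hat S\phi=\lambda e_{o_2}$. Also,
$$\eta^2:=\|\phi-e_{o_2}\|^2\le\alpha(Y^2+2KY)\le3\alpha KY\le10^{-3}.$$
Thus $\|(\hat S-\lambda I)\phi\|=\lambda\eta\le8\gamma\eta$. Let $P$ be the spectral projector of $[\lambda-\gamma,\lambda+\gamma]$. Then $\|(I-P)\phi\|\le8\eta$, so $\|(I-P)e_{o_2}\|^2\le81\eta^2\le0.081$. With probability at least $0.9$ we therefore have $|\mu-\lambda|\le2\gamma=\alpha\Delta/4$. □

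---

**Algorithm 1** (Quantum algorithm for one entry of (1.1)).

1. Replace $\epsilon$ by $\min\{\epsilon,(\log_2K)^{-2}\}$. Set $\ell:=1/K$ and $\Delta:=1$.
2. **while** $\Delta>\epsilon\ell/2$ **do**
3. $\quad$ Put $a:=1+\ell/\Delta$. Let $\hat Y$ be the median of $\lceil4\log(20/(\epsilon a))\rceil$ trials.
4. $\quad$ Replace $\ell$ by the point of $[\ell,\ell+\Delta/2]$ nearest to $\hat Y-\Delta/4$, and then halve $\Delta$.
5. **end while**
6. Output $\ell^{1/d}$.

---

**Theorem 3.2** *On $\mathfrak M_m(K)$, Algorithm 1 returns $x_i^*$ to relative error $\epsilon$ with probability at least $2/3$. It uses $O(K/\epsilon+K\log^2K)$ queries, with a constant independent of $m$ and $n$. If each equation has at most $E$ bits, it uses $K^2\epsilon^{-1}\operatorname{poly}(m,E,\log(nK/\epsilon))$ gates.*

*Proof* We may assume that $\epsilon\le(\log_2K)^{-2}$. Number the rounds $j=0,\ldots,j_*$. Since $\ell\ge1/K$, we have $j_*+1\le\log_2(4K/\epsilon)\le1/\epsilon$. The number $\ell$ never decreases, and $\ell<2\Delta/\epsilon$ at the start of the last round. Hence, in every execution,
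$$a_j\le1+2^{1+j-j_*}/\epsilon,\qquad\sum_j\epsilon a_j\le5.\tag{3.1}$$

Suppose that the current interval contains $Y$, as it does initially. By Lemma 3.2 and Hoeffding's inequality, $|\hat Y-Y|\le\Delta/4$ except with probability at most $\epsilon a_j/20$. When this inequality holds, the next interval also contains $Y$. By (3.1), all rounds succeed with probability at least $3/4$. At termination we then have $\ell\le Y\le(1+\epsilon/2)\ell$, and Lemma 2.3 gives $(1-\epsilon)y_i^*\le\ell\le y_i^*$. Taking the $d$-th root does not increase the relative error.

Round $j$ makes $O((\epsilon a_j)^{-1/2})$ trials of cost $O(Ka_j)$ each. By (3.1), the total number of queries is
$$O\Big(K\epsilon^{-1/2}\sum_j\sqrt{a_j}\Big)=O\Big(K\epsilon^{-1/2}\big(\log(K/\epsilon)+\epsilon^{-1/2}\big)\Big)=O(K/\epsilon).$$
The gate count follows from Lemma 3.1, with the accuracy chosen so that rounding changes the success probability by at most $1/12$. □

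**Theorem 3.3** *For every fixed $m\ge2$, we have $\mathsf R(\mathfrak D_m(K),\epsilon)\ge\mathsf Q(\mathfrak D_m(K),\epsilon)=\Omega(K/\epsilon)$.*

*Proof* Equations that are linear in $y$ have the form (2.1), using tuples $J=(j,\ldots,j)$. Let $M:=\lfloor1/(20m\epsilon)\rfloor$, and take bits $z_{a,k}$ for $a\in[M]$ and $0\le k<K$. For $\sigma\in\{0,1\}$, consider
$$y_{a,k,\sigma}=\Big(1-\frac1K\Big)y_{a,k+1,\sigma\oplus z_{a,k}}+\frac1K,\qquad y_{a,K,\sigma}=1-\frac\sigma2,\qquad y_0=\Big(1-\frac1K\Big)\frac1M\sum_ay_{a,0,0}+\frac1K.$$
This system belongs to $\mathfrak D_m(K)$. If $\nu$ of the $M$ strings $(z_{a,k})_k$ have odd parity, then $1-y_0=(1-1/K)^{K+1}\nu/(2M)$. Different values of $\nu$ give values of $y_0^{1/d}$ that are at least $1/(8dM)>2\epsilon$ apart.

An approximation therefore determines the parity of all $MK$ bits, which requires $\Omega(MK)$ quantum queries to the bits [3]. Each equation depends on at most one bit, so the bound follows. □

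## 4 Randomized Newton methods

We use two Newton iterations. The first works in the variable $\log y$, where it is a form of policy iteration, and approaches $y^*$ from below. The second works in the variable $y$, as in [21], and approaches $y^*$ from above. Put
$$\operatorname{err}(z):=\max_i|\log(z_i/y_i^*)|,\qquad\Phi_1(r):=r-1+e^{-r},\qquad\Phi_2(r):=r-\log(1+r),$$
and define the convex functions $T_i(u):=\log\big(b_i+\sum_J\beta_{iJ}e^{\bar u_J}\big)$.

**Lemma 4.1** *Suppose that $\operatorname{err}(z)\le r$.*

(i) *If $z=e^u$ is a subsolution and $u^+:=u+(I-T'(u))^{-1}(T(u)-u)$, then $e^{u^+}$ is a subsolution, $u^+\ge u$, and $\operatorname{err}(e^{u^+})\le\Phi_1(r)$.*

(ii) *If $z$ is a supersolution, then its Newton iterate $z^+:=(I-F'(z))^{-1}b$ satisfies $y^*\le z^+\le z$ and $\operatorname{err}(z^+)\le\Phi_2(r)$.*

*Proof* (i) Put $P:=T'(u)$, $\varrho:=T(u)-u\ge0$ and $q_i:=y_i^*/z_i\in[1,e^r]$. The matrix $P$ is nonnegative with row sums $1-b_ie^{-T_i(u)}<1$, so $(I-P)^{-1}\ge0$. Convexity gives $u^+=T(u)+P(u^+-u)\le T(u^+)$, so $e^{u^+}$ is a subsolution.

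The arithmetic–geometric mean inequality gives $(Pq)_i\ge e^{-T_i(u)}(y_i^*-b_i)$. Consequently,
$$\big[(I-P)(q-\mathbf 1)\big]_i\le q_i(1-e^{-\varrho_i})\le e^r\varrho_i.$$
Thus $u^+-u\ge e^{-r}(q-\mathbf 1)$, and
$$0\le\log y_i^*-u_i^+\le\log q_i-e^{-r}(q_i-1)\le\Phi_1(r).$$

(ii) For $v>0$ we have
$$(F'(z)v)_i=\sum_J\beta_{iJ}\,G(z_J)\,\frac1d\sum_l\frac{v_{j_l}}{z_{j_l}}\ \ge\ F_i(v).\tag{4.1}$$
Since $(I-F'(z))z=z-F(z)\ge b>0$, the matrix $I-F'(z)$ has a nonnegative inverse, and $0<z^+\le z$. By (4.1), $z^+$ is a supersolution.

Now put $q_i:=z_i/y_i^*$ and $\varphi(s):=s\big(1-\frac{\log s}{1+r}\big)$. The function $\varphi$ is concave and increasing on $[1,e^r]$, and $\varphi(1)=1$. For $v_i:=y_i^*\varphi(q_i)$, the equality in (4.1) and Jensen's inequality give
$$(F'(z)v+b)_i=\sum_J\beta_{iJ}G(y_J^*)\,\varphi(G(q_J))+b_i\varphi(1)\le y_i^*\,\varphi\Big(\frac{F_i(z)+b_i}{y_i^*}\Big)\le v_i.$$
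Hence $z^+\le v\le\varphi(e^r)y^*=e^{\Phi_2(r)}y^*$. □

We solve the Newton equations by a branching form of the method in [11]. Suppose that for each $i$ we can sample a triple $(c,\nu,j)$, where $c$ is real, $\nu$ is a nonnegative integer and $j\in[n]$. A particle at $i$ draws an independent triple, scores $c$, and creates $\nu$ particles at $j$. Let $\hat c_i:=\mathbb Ec$ and $\hat P_{ik}:=\mathbb E[\nu\,1_{\{j=k\}}]$.

**Lemma 4.2** *Let $\Lambda\ge1$, and suppose that $|c|\le\Lambda$, $\nu\le\Lambda$ and $\sum_{t\ge0}\hat P^t\mathbf 1\le\Lambda\mathbf 1$. Starting from one particle at $i$, the expected total number of particles is at most $\Lambda$. The total score has mean $[(I-\hat P)^{-1}\hat c]_i$ and second moment at most $4\Lambda^7$.*

*Proof* The statements about means follow by summing over generations. Let $V_i^t$ be the second moment of the number of particles in the first $t$ generations. Conditioning on the first triple gives $V^{t+1}\le(1+\Lambda^2)^2\mathbf 1+\hat PV^t$, with $V^0=0$. Hence $V^t\le4\Lambda^5\mathbf 1$. Let $t\to\infty$ and use $|c|\le\Lambda$. □

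**Remark 4.1** For $m=2$, one can take $c=b_i$, $\hat P=\mathcal B$ and $\Lambda=K$. This gives $\mathsf R(\mathfrak M_2(K),\epsilon)\le K^{O(1)}\epsilon^{-2}$.

For $m\ge3$, the coefficients of each linear system must themselves be estimated. Related nested linearizations are used for regularized planning in [14]. To keep errors from compounding, we use random tangents that always lie on one side of the equation in expectation.

From now on let $\Lambda:=2K^2$. An *estimator* for a vector $v$ is a procedure that, given $i$, returns a random number with mean $v_i$ and second moment at most $4\Lambda^7$. Its *cost* is the maximum over $i$ of its expected number of queries. The average of $M$ independent calls has expected absolute error at most $K^{O(1)}/\sqrt M$. Clipping the average to an interval that contains $v_i$ does not increase this error.

**Proposition 4.1** *Let $\operatorname{err}(z)\le r\le\log K$ and $0<\eta\le1$.*

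(i) *For a system in $\mathfrak M_m(K)$, suppose that $z$ is a subsolution and that $\log z$ has an estimator of cost $\Gamma$. Then there is a subsolution $z'$ with $\operatorname{err}(z')\le\Phi_1(r)+\eta$ such that $\log z'$ has an estimator of cost $(K/\eta)^{O(1)}(1+\Gamma)$.*

(ii) *For a system in $\mathfrak D_m(K)$, the same holds for supersolutions, with $\Phi_2$ in place of $\Phi_1$ and with estimators for $z$ and $z'$.*

*In both cases, the new estimator is built from the old one by a rule depending only on $m$, $K$ and $\eta$.*

*Proof* (i) Put $u:=\log z\in[-2\log K,0]^n$. At index $i$, query the equation and draw $J_1,\ldots,J_M$ independently with probabilities $\beta_{iJ}/\beta_i$, or arbitrarily if $\beta_i=0$. For each $s$, estimate $u_{J_s}$ by a vector $\zeta_s$ whose entries are averages of $M$ fresh calls, clipped to $[-2\log K,0]$. Define
$$Z:=b_i+\frac{\beta_i}M\sum_se^{\bar\zeta_s},\qquad\pi_s:=\frac{\beta_ie^{\bar\zeta_s}}{MZ},\qquad A_i(v):=\log Z+\sum_s\pi_s(\bar v_{J_s}-\bar\zeta_s).$$
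The particle scores $A_i(0)$. With probability $\pi_s$ it moves to a uniformly chosen entry of $J_s$, and with the remaining probability $b_i/Z\ge1/(3K)$ it dies. Lemma 4.2 applies and gives an estimator for the fixed point $u'$ of the affine map $\mathbb EA$.

By convexity of the log-sum-exp function and then Jensen's inequality,
$$\mathbb EA_i(v)\le\mathbb E\log\Big(b_i+\frac{\beta_i}M\sum_se^{\bar v_{J_s}}\Big)\le T_i(v)\qquad\text{for all }v.$$
Hence $z':=e^{u'}$ is a subsolution.

Next take $v=u^+\in[-2\log K,0]^n$. We have $A_i(v)=\log Z+Z_1/Z$, where $Z-b_i$ and $Z_1$ are averages of $M$ independent copies of $\beta_ie^{\bar\zeta}$ and $\beta_ie^{\bar\zeta}(\bar v_J-\bar\zeta)$. Replacing $\zeta$ by $u_J$ and the averages by expectations turns this expression into $[T(u)+T'(u)(v-u)]_i=u_i^+$. Both before and after the replacement, $Z\ge1/K$, and all the bounds and Lipschitz constants involved are $K^{O(1)}$. Therefore
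$$\|\mathbb EA(u^+)-u^+\|_\infty\le K^{O(1)}/\sqrt M.$$
The map $\mathbb EA$ contracts the $\infty$-norm by the factor $1-1/(3K)$, so $\|u'-u^+\|_\infty\le K^{O(1)}/\sqrt M$. This is at most $\eta$ for a suitable $M=K^{O(1)}\eta^{-2}$, and Lemma 4.1(i) gives the error bound.

(ii) Here $z\in[1/K,K]^n$. A particle at $i$ scores $b_i$. It draws $J$ with probability $\beta_{iJ}$, and has no offspring with probability $1-\beta_i$. Given $J$, it estimates $z_J$ by a vector $\zeta$ of averages of $M$ fresh calls, clipped to $[1/K,K]$. It then draws $l\in[d]$ uniformly and creates $\nu$ particles at $j_l$, where $\nu$ is an unbiased rounding of $G(\zeta)/\zeta_l\le K^2$ to a neighboring integer.

As in (4.1), $\hat Pv\ge F(v)$ for all $v>0$. On $[1/K,K]^d$, the function $G(\zeta)/\zeta_l$ is at least $K^{-2}$ and has Lipschitz constant $K^{O(1)}$. For a suitable $M=K^{O(1)}\eta^{-2}$ we thus have
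$$\hat P\le\Big(1+\frac\eta{2K^2}\Big)F'(z).$$
Put $w:=(1+\eta)z^+$. Since $F'(z)z^+=z^+-b$ and $z^+\le K^2b$,
$$\hat Pw+b\le w-\eta b+\frac{(1+\eta)\eta}{2K^2}z^+\le w.$$
Consequently $z':=\sum_t\hat P^tb\le w$, and $\sum_t\hat P^t\mathbf 1\le Kz'\le\Lambda\mathbf 1$. Lemma 4.2 gives an estimator for $z'$. The vector $z'=\hat Pz'+b$ is a supersolution, and Lemma 4.1(ii) bounds its error.

In both cases a particle makes one query and at most $dM^2$ fresh calls to the old estimator. The expected number of particles is at most $\Lambda$, which proves the cost bound. □

**Theorem 4.1** *For every fixed $m\ge2$,*
$$\mathsf R(\mathfrak M_m(K),\epsilon)\le K^{O(\log K)}\epsilon^{-O(1)},\qquad\mathsf R(\mathfrak D_m(K),\epsilon)\le K^{O(\log K/\log\log K)}\epsilon^{-O(1)}.$$

*Proof* In the first case, start from the subsolution $\mathbf 1/K$ and let $\Phi=\Phi_1$. In the second, start from the supersolution $\mathbf 1$ and let $\Phi=\Phi_2$. Apply Proposition 4.1 repeatedly with
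$$r_0:=\log K,\qquad\rho_k:=\min\{1,r_k\},\qquad\eta_k:=\rho_k^2/4,\qquad r_{k+1}:=\Phi(r_k)+\eta_k.$$

While $r_k\ge1$, it decreases by at least $1/3$ in the first case and by at least $\frac12\log(1+r_k)$ in the second. The number $N_0$ of such steps is thus $O(\log K)$ in the first case. In the second case it is $O(\log K/\log\log K)$, as one sees by counting the steps above and below $\sqrt{r_0}$ separately. Once $r_k\le1$, we have $r_{k+1}\le\frac34r_k^2$, because $\Phi(r)\le r^2/2$.

Let $N$ be the first index with $r_N\le\epsilon/4$. Then $N\le N_0+O(\log\log(1/\epsilon))$. From $\rho_{k+1}\le\rho_k^2$ and $\rho_{N-1}>\epsilon/4$ we get $\prod_{k<N}\rho_k\ge(\epsilon/4)^2$. The last estimator therefore has cost $K^{O(N)}\epsilon^{-O(1)}$.

By Chebyshev's inequality, $K^{O(1)}\epsilon^{-2}$ calls to it determine $y_i^*$ to relative error $\epsilon$ with probability at least $5/6$. Stopping after six times the bound on the expected cost loses at most another $1/6$. Finally,
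$$\log K\cdot\log\log(1/\epsilon)\le(\log K)^{3/2}+(\log\log(1/\epsilon))^3,$$
so the factor $K^{O(\log\log(1/\epsilon))}$ is absorbed in the stated bounds. □

We now return to (1.2). On the grid $\{0,h,\ldots,1\}^p$, its finite difference form is
$$u_\xi^{m-2}\Big(2p\,u_\xi-\sum_{\xi'\sim\xi}u_{\xi'}\Big)=h^2f(\xi)\ \text{ in the interior},\qquad u_\xi^{m-1}=g(\xi)^{m-1}\ \text{ on the boundary},\tag{4.2}$$
where $\xi'$ runs over the neighbors of $\xi$.

**Corollary 4.1** *Suppose that $f$ and $g^{m-1}$ take values in $[c,1]$ for a known $c>0$. Then one entry of the positive solution of (4.2) can be computed with the numbers of evaluations of $f$ and $g$ given by Theorem 3.2 and by the second bound in Theorem 4.1, with $K=O(p/(ch^2))$. No smoothness or low-rank structure of the data is required.*

*Proof* The function $v_\xi:=1+\xi_1(1-\xi_1)/2$ lies in $[1,9/8]$ and satisfies $2pv_\xi-\sum_{\xi'\sim\xi}v_{\xi'}=h^2$ in the interior. Substitute $u_\xi=v_\xi x_\xi$. Divide the interior equations by $2pv_\xi^{m-1}$ and the boundary equations by $v_\xi^{m-1}$. The result lies in $\mathfrak D_m(K)$ whenever $K\ge2p(9/8)^{m-1}/(ch^2)$. □

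## 5 Lower bounds for randomized algorithms

In this section $m\ge3$, so $d\ge2$. We construct a partial Boolean function that is hard to evaluate but is computed by alternating arithmetic and geometric means, and then compose it with itself. The idea of hiding the parity of the levels at which information enters a tree comes from [28], where one stage forces logarithmically many queries. Our construction uses composed random maps, as in a Wright–Fisher genealogy, to force polynomially many.

Write $\mathsf R(f)$ for the bounded-error randomized query complexity of a partial Boolean function $f$. The composition $g\circ f$ applies $g$ to the values of $f$ on disjoint blocks of bits. The following is [12, Corollary 1], combined with error reduction.

**Theorem 5.1** ([12]) *There is an absolute constant $c_0>0$ such that $\mathsf R(g\circ f)\ge c_0\,\mathsf R(g)\sqrt{\mathsf R(f)}$ for all partial Boolean functions $f$ and $g$.*

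Fix an integer $k$ and a function $\chi:[k]\to\{0,1\}$ with mean $\theta\in(0,1)$. Put $q:=k^k$ and $T:=k^2$, and consider the complete $q$-ary tree of depth $2T$. For a leaf $w$, let $w^{(s)}$ be its ancestor at depth $s$.

For $\sigma\in\{0,1\}$, a labelling of the leaves has *type $\sigma$* if it arises as follows. Every vertex $v$ at one of the depths $2-\sigma,4-\sigma,\ldots,2T-\sigma$ carries a map $\phi_v:[k]\to[k]$, and each family of $q$ such siblings carries all $q$ maps. The leaf $w$ receives the bit
$$\chi\big(\phi_{w^{(2-\sigma)}}\circ\phi_{w^{(4-\sigma)}}\circ\cdots\circ\phi_{w^{(2T-\sigma)}}(1)\big).\tag{5.1}$$

**Lemma 5.1** *Let $0<\lambda<\mu$. Give a leaf the value $\lambda$ if its bit is $0$, and $\mu$ otherwise. Give an internal vertex the arithmetic mean of the values of its children if its depth is even, and their geometric mean if it is odd. Then the root has value $\lambda^{1-\theta}\mu^\theta$ for type $0$, and $(1-\theta)\lambda+\theta\mu$ for type $1$.*

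*Proof* Let $\pi(v)$ be the fraction of leaves below $v$ with bit $1$. On the way from $v$ to a uniformly random leaf, the maps met strictly below $v$ are independent and uniform. Hence $\pi=\theta$ at the root, and siblings that carry no maps have the same value of $\pi$.

For type $1$, induction from the leaves shows that $v$ has value $(1-\pi(v))\lambda+\pi(v)\mu$, since every geometric mean has equal arguments. For type $0$, it shows that $v$ has value $\lambda^{1-\pi(v)}\mu^{\pi(v)}$, since every arithmetic mean has equal arguments. □

In particular, the two types are disjoint. Let $f$ be the partial function that maps a labelling to its type.

**Lemma 5.2** *For all sufficiently large $k$, uniformly in $\chi$, we have $\mathsf R(f)>\sqrt k/2$.*

*Proof* For each type, assign the maps to every family of siblings in an independent, uniformly random order. By Yao's principle, it suffices to show that the acceptance probabilities of a deterministic decision tree of depth $Q:=\lfloor\sqrt k/2\rfloor$ on the two types differ by less than $1/3$.

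First, replace all maps by independent uniform maps. Among the ancestors of $Q$ fixed leaves, including the leaves themselves, there are at most $\binom Q2$ pairs of distinct siblings. The original law of their maps is the independent law conditioned on each such pair receiving different maps. So the probability of each of the at most $2^Q$ branches of the decision tree changes by at most $Q^2/q$. The total change is $o(1)$.

Second, replace every queried leaf by the first child of its parent. For type $1$ this changes no answer. For type $0$, the two evaluations of (5.1) at sibling leaves meet with probability $1/k$ at each step, and stay together once they have met. Their bits differ with probability at most $(1-1/k)^T\le e^{-k}$. The decision tree has fewer than $2^Q$ query nodes, so the total change is again $o(1)$. After repeated queries are removed, no two queried leaves are siblings.

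Now reveal values of the maps only when they are needed. A query at $w$ starts with $a_T=1$. For $t=T,\ldots,1$, it looks up $a_{t-1}$ under the key $(w^{(2t-\sigma)},a_t)$, drawing a fresh uniform value if the key is new. Run both types with the same fresh values. They produce identical values until a *clash* occurs: the type $0$ key $(w^{(2t)},a_t)$ is new, but an earlier queried leaf $w'$ had the same ancestor at depth $2t-1$ and $a'_t=a_t$.

At a clash, $w$ and $w'$ have different ancestors at depth $2t$. So $t$ is determined by the pair, and $t<T$ because they are not siblings. Moreover, $a_t$ was freshly drawn. Otherwise an earlier leaf had the same ancestor at depth $2t+2$ and the same value $a_t$, and the key $(w^{(2t)},a_t)$ would not be new.

Each pair of queries therefore causes a clash with probability at most $1/k$. The acceptance probabilities differ by at most $\binom Q2/k+o(1)\le1/8+o(1)$. □

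**Theorem 5.2** *For every $m\ge3$ there are $c>0$ and $K_0$ such that, for $K\ge K_0$ and $0<\epsilon\le1/(20m)$,*

(i) $\mathsf R(\mathfrak D_m(K),\epsilon)\ge K^{c\log K/\log\log K}\,\epsilon^{-1/2}$;

(ii) $\mathsf R(\mathfrak M_m(K),\epsilon)\ge K^{c\log K}\,\epsilon^{-1/2}$.

*Proof* It suffices to prove the bounds without the factor $\epsilon^{-1/2}$, since we may then take the geometric mean with the bound of Theorem 3.3.

Let $k$ be the power of $d$ in $(K^{1/8}/d,K^{1/8}]$. Let $f_0$ be the identity on one bit and $f_{j+1}:=f\circ f_j=f_j\circ f$. By Theorem 5.1 and Lemma 5.2, for large $K$,
$$\mathsf R(f_N)\ge K^{N/40}\qquad\text{for all }N.\tag{5.2}$$
Replace each $q$-ary mean in Lemma 5.1 by a complete tree of $d$-ary means of the same kind. We call the result a *gadget*. Its depth is $D=2k^3\log_dk\le K^{3/8}\log K$. Each of its means has the form $F_i$ in (2.1), with $\beta_i=1$. Put $a:=\lceil\sqrt K\rceil/K$.

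(i) Let $\theta$ be a power of $1/d$ in $(1/(d\log K),1/\log K]$, so that $\theta k$ is an integer for large $K$. Put $N:=\lfloor\log K/(8\log\log K)\rfloor$. Stack $N$ layers of gadgets according to the definition of $f_N$. Give the leaves the values $\lambda_0=a$ or $\mu_0=1$, according to the input bits. By Lemma 5.1, the root has value $\lambda_N$ if $f_N=0$ and $\mu_N$ if $f_N=1$, where
$$\lambda_{j+1}=\lambda_j(\mu_j/\lambda_j)^\theta\le e\lambda_j,\qquad\mu_{j+1}=(1-\theta)\lambda_j+\theta\mu_j\ge\theta\mu_j.$$
Since $(e/\theta)^N\le(\log K)^{2N}\le K^{1/4}$, we have $\mu_N/\lambda_N\ge K^{1/4}/2$.

Denote the value just assigned to a vertex $v$ by $U_v\in[a,1]$. Take the equation $y_v=U_v$ at each leaf. At every other vertex, take
$$y_v=(1-1/K)\cdot(\text{the prescribed mean of the children})+1/K.$$
This system lies in $\mathfrak D_m(K)$. Since $1/K\le K^{-1/2}U_v$, induction on the height gives
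$$U_v\le y_v^*\le(1+K^{-1/2})^{ND}U_v=(1+o(1))U_v.$$
An approximation of the root entry therefore determines $f_N$. Each equation depends on at most one input bit, so (5.2) proves (i).

(ii) Without dominance, the gap can be restored after every gadget. Take $\theta=1/d$. A *block* is an acyclic collection of equations with an entrance variable and an exit variable. The exit has no equation. Every other variable is a $d$-ary mean of later variables or a positive multiple of one later variable. By homogeneity, all variables are proportional to the exit. The ratio of entrance to exit is the *gain*.

For each input of $f_j$, we construct a block of level $j$ whose gain is $1$ if $f_j=0$ and $g_j$ if $f_j=1$. Here $g_j\in[2,4]$ does not depend on the input. At level $0$, the entrance is $2^z$ times the exit, where $z$ is the input bit.

To pass to level $j+1$, identify the leaves of a gadget with the entrances of the level $j$ blocks for the corresponding parts of the input. Identify all their exits, and add a new entrance equal to $g_j^{-1/d}$ times the root. Call the result a *stage*. By Lemma 5.1, its gain is $1$ if $f_{j+1}=0$, and otherwise it is
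$$\tau(g_j),\qquad\text{where }\ \tau(g):=\frac{d-1+g}{d\,g^{1/d}}.$$
We have $1<\tau(2)\le\tau(g_j)\le\tau(4)\le2$. Let $n_j$ be the least integer with $\tau(g_j)^{n_j}\ge2$. The block of level $j+1$ consists of $n_j$ copies of the stage in series, all built from the same input. Then $g_{j+1}=\tau(g_j)^{n_j}\in[2,4]$, and $n_j\le C:=\lceil\log2/\log\tau(2)\rceil$.

The exit of each stage is between $1$ and $2$ times the exit of the block. By induction, every variable of a level $j$ block is between $1$ and $2^{j+2}$ times its exit. The depths satisfy $D_0=1$ and $D_{j+1}\le C(D_j+D+1)$, so $D_j\le(2C)^j(D+1)$.

Choose $N:=\lfloor\log K/(16\log(2C))\rfloor$, and give the exit of the level $N$ block the value $a$. Then $D_N=o(K^{1/2})$, and all values $U_v$ lie in $[a,4K^{1/16}a]$. To obtain a system of the form (2.1), take $y_{\rm exit}=a$, round each multiplier $g_j^{-1/d}$ up to a multiple of $1/K$, and add $1/K$ to the right side of every equation of the block. The multipliers are at least $1/2$, so induction gives
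$$U_v\le y_v^*\le(1+2/K+K^{-1/2})^{D_N}U_v=(1+o(1))U_v\le1.$$
The row sums are at most $2$, and the positive solution shows that the tensor is a nonsingular $\mathcal M$-tensor. Thus the system lies in $\mathfrak M_m(K)$.

Its entrance value is at most $(1+o(1))a$ if $f_N=0$, and at least $2a$ if $f_N=1$. Since $((1+\epsilon)/(1-\epsilon))^d<3/2$, an approximation of the corresponding entry of $x^*$ determines $f_N$. Each equation again depends on at most one bit, so (5.2) proves (ii). □

**Remark 5.1** In both constructions, each row of $\mathcal B$ has at most $m-1$ nonzero entries, the coefficients have $O(\log K)$ bits, and $\log n=O(\sqrt K)$. For fixed $\epsilon$, Algorithm 1 solves these systems with $K^{O(1)}$ gates. In (i), only $b$ depends on the input, so the bound $K^{\Omega(\log K/\log\log K)}$ holds even when $\mathcal A$ is known in advance.

Theorems 3.2, 3.3, 4.1 and 5.2, together with Remark 4.1, prove all entries of the table in Section 1.

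## 6 Conclusion

At high accuracy, one entry of a system in $\mathfrak M_m(K)$ has the same quantum query complexity as one entry of an M-matrix system, up to a constant factor. For $m\ge3$ and fixed accuracy, the randomized query complexity is $K^{\Theta(N)}$, where $N$ is the number of Newton steps in the global phase of Theorem 4.1.

The upper bounds also cover the equations with lower-order terms mentioned at the end of [17],
$$\mathcal Ax^{m-1}-\mathcal B_{m-1}x^{m-2}-\cdots-\mathcal B_2x=b,\qquad\mathcal B_2,\ldots,\mathcal B_{m-1}\ge0.$$
Adjoin an unknown with equation $x_0^{m-1}=1$, and raise every monomial to degree $m-1$ with powers of $x_0$. This gives a system of the form (1.1), and the bounds hold with the condition number of the enlarged system.

The lower bounds concern queries and worst-case systems, and they do not show that the particular family (4.2) is classically hard. We have also left open the constants in the exponents of the randomized bounds, including the exact power of $1/\epsilon$.
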